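# THE LOVÁSZ CAPACITY NUMBER OF A DENSE RANDOM GRAPH AND THE OPTIMAL RATE OF SPECTRAL METHODS FOR COMPUTING IT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the random graph $G(n,p)$ with fixed $p\in(0,1)$ and $n\to\infty$. For every $p$, we find the limit in probability of $\vartheta/\sqrt n$, where $\vartheta$ is the Lovász capacity number. We then study methods, with parameters independent of $n$, which alternate transformations of eigenvalues with entrywise multiplications by the centered adjacency matrix. Within this class, the least number of rounds needed to certify $\vartheta$ to relative accuracy $\epsilon$ is $(\Lambda(p)+o(1))\ln(1/\epsilon)$ as $\epsilon\to0$. The constant is explicit, and $\Lambda(1/2)\approx3.01$. For comparison, the worst-case guarantee of the prox-method on dense graphs is about $n/\epsilon$ steps.

**Key words.** Lovász capacity number, random graph, semidefinite programming, prox-method, lower complexity bound

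**AMS subject classifications.** 90C22, 90C60, 05C80, 60B20

## 1. Introduction

This paper grows out of an example of Nemirovski [13], in which the prox-method computes the Lovász capacity number $\vartheta(G)$ of a graph with $n$ vertices and $m$ edges. A step costs two eigenvalue decompositions and two restrictions of a matrix to the edges of $G$. Up to logarithmic factors, $\sqrt m/\epsilon$ steps yield relative accuracy $\epsilon$. On random graphs with 50 to 500 vertices, the method needed between 527 and 3647 decompositions to reach absolute accuracy 1.

For matrix games, the other problem tested in [13], the room for improvement is now known: the worst-case number of matrix-vector products is $\epsilon^{-2/3}$, up to logarithms [9, 10]. Here we ask how much room there is in the Lovász problem on random graphs.

Let $\sigma$ be the semicircle law on $[-2,2]$. Given $p\in(0,1)$, define $t\in(-2,2)$ and $\kappa(p)$ by

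$$\int x(x-t)_+\,d\sigma=p,\qquad \kappa(p)=\left[\frac{\int(t-x)_+\,d\sigma}{\int(x-t)_+\,d\sigma}\right]^{1/2}.\tag{1.1}$$

We prove that for fixed $p$,

$$\vartheta(G(n,p))/\sqrt n\to\kappa(p)\quad\text{in probability}.\tag{1.2}$$

The proof is an algorithm which builds primal and dual feasible solutions with relative gap $\epsilon$ in

$$(\Lambda(p)+o(1))\ln(1/\epsilon)\tag{1.3}$$

rounds, each costing $O(1)$ eigenvalue decompositions and matrix products. We also prove that *the count (1.3), including its constant, cannot be improved* in the class of spectral methods of Section 2.2. For $p=1/2$,

$$\Lambda(1/2)=\frac1{\ln\frac{\pi^2}{16-\pi^2}}+\frac1{\ln3}\approx3.01.$$

In these statements $n\to\infty$ first and $\epsilon\to0$ afterwards. We claim nothing about worst-case graphs, and the lower bound concerns only the stated class.

The mechanism is easiest to see for $p=1/2$. Let $\Xi$ be the $\pm1$ adjacency matrix, $J$ the all-ones matrix, and $\circ$ the entrywise product. The algorithm begins with a polynomial version of the recurrence

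$$W_{k+1}=\Xi\circ\Big[\sqrt{W_k^2}+\frac8{3\pi\sqrt n}J\Big].$$

As $n\to\infty$, the iterates acquire orthogonal expansions indexed by trees, and *the squared coefficients of the fixed point are the probabilities of a subcritical branching process*. Subcriticality gives linear convergence. In the other direction, $N$ rounds can create only trees of height at most $N$, which gives the lower bound. The two terms in $\Lambda$ correspond to two tasks: coming within distance $\sqrt\epsilon$ of the fixed point, and then restoring feasibility.

As to earlier work, Juhász [8] placed $\vartheta(G(n,p))$ asymptotically between $\frac12$ and $2$ times $\sqrt{n(1-p)/p}$. For $p=1/2$, Feige and Grinberg [6] gave heuristic arguments for the upper bound $1.55\sqrt n$. To the author's recollection, the value $(1+o(1))\sqrt n$ for $p=1/2$ has been announced by Potechin and Xu [15], by means of a semicircular matrix built recursively from graph matrices. That text could not be consulted, and we claim neither the case $p=1/2$ of (1.2) nor the idea of such a recursion. We know of no earlier proof of (1.2) for $p\ne1/2$, or of either direction of (1.3).

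Our matrices $M[\omega]$ are graph matrices in the sense of [1], and decoupling is a standard tool for bounding their norms, see [2]. Tree expansions and lower bounds for iterations on *vectors* appear in [7] and [4], respectively.

Section 2 states the results. Section 3 sets up the limiting calculus. Sections 4 and 5 contain the algorithm and the lower bound, and Section 6 gives numerical values.

## 2. The problem and the main results

**2.1. The problem.** We write $|B|_\infty$ and $|B|_2$ for the spectral and Frobenius norms of an $n\times n$ matrix, and put $\|B\|=n^{-1/2}|B|_2$. The symbols $O_P$, $o_P$ and "w.h.p." (with probability tending to 1) refer to $n\to\infty$ with everything else fixed. Constants $C$ may depend on $p$ and on an auxiliary parameter $\eta$, but not on $n$ or $\epsilon$.

We use two kinds of certificates for a graph $G$:

- A *lower certificate* is a matrix $X\succeq0$ with $\operatorname{Tr}X=n$ which vanishes on the edges. Its value is $\operatorname{Tr}(JX)/n$.
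- An *upper certificate* is a matrix $Z\succeq0$ with constant diagonal and with $Z_{ij}=-n^{-1/2}$ for distinct nonadjacent $i,j$. Its value is $1+\sqrt nZ_{11}$.

By [11], $\vartheta(G)$ is the largest value of a lower certificate and the smallest value of an upper one. If $Z$ is an upper certificate of value $v$ for the complement $\bar G$, then

$$X=v^{-1}(\sqrt nZ+J)\ \text{ is a lower certificate for $G$ of value at least }n/v.\tag{2.1}$$

From now on $G=G(n,p)$, $q=1-p$ and $\beta=\sqrt{p/q}$. Let $\Xi=[\xi_{ij}]$ have zero diagonal, with $\xi_{ij}=-1/\beta$ on the edges and $\xi_{ij}=\beta$ elsewhere. The variables $\xi_{ij}$, $i<j$, are independent and centered, and

$$\xi_{ij}^2=1+\gamma\xi_{ij},\qquad\gamma=\beta-1/\beta.\tag{2.2}$$

**2.2. Spectral methods.** A *spectral method* is a finite program, independent of $n$, which keeps a list of symmetric matrices. Initially the list consists of $I$ and $J/\sqrt n$. The program may append

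(a) a linear combination of listed matrices, with fixed coefficients;

(b) $\phi(B)$, where $B$ is listed and $\phi$ is a fixed Lipschitz function on $\mathbf R$ such that $\phi(x)/x$ has limits as $x\to\pm\infty$;

(c) any symmetric $B'$, depending arbitrarily on $G$, with $\|B'-B\|=o_P(1)$ for a listed $B$;

(d) $\Xi\circ B$, where $B$ is listed.

Off the diagonal, the restriction of $B$ to the edges is a linear combination of $B$ and $\Xi\circ B$. Thus (d) plays the part of evaluating the monotone operator in [13], and (b) that of the prox-mapping on the spectahedron. Operation (c) accommodates normalizations and parameters which converge as $n\to\infty$.

A *round* is a simultaneous application of (d) to any number of listed matrices. Operations (a)–(c) are free. A method is *$\epsilon$-accurate* if, w.h.p., two designated matrices are an upper and a lower certificate for $G$ whose values have ratio at most $1+\epsilon$. Let $N(\epsilon)$ be the least number of rounds of such a method.

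**2.3. The constants and the theorems.** Let $U_j$ be the orthonormal polynomials of $\sigma$, so that $U_0=1$, $U_1=x$ and $xU_j=U_{j+1}+U_{j-1}$. For a function $g$ we write $g_j=\int gU_j\,d\sigma$. The first integral in (1.1) decreases strictly from 1 to 0 on $[-2,2]$, so $t$ is well defined. Set

$$g^*(x)=(x-t)_+,\quad y_*=g_0^*,\quad z_*=y_*+t,\quad a_*=\sqrt{y_*z_*},\quad\nu=\sigma([-2,t]).$$

Then $g_1^*=p$, $\kappa=\sqrt{z_*/y_*}$ and $a_*=\kappa y_*$. Define

$$\rho=\frac1{pq}\sum_{j\ge2}j(g_j^*)^2,\qquad\rho_1=\frac pq\,\frac{\nu^2}{1-\nu^2},\qquad\rho_2=\frac qp\,\frac{(1-\nu)^2}{1-(1-\nu)^2}.$$

Passing to $\bar G$ replaces $p,\Xi,t,\kappa$ by $q,-\Xi,-t,1/\kappa$. It preserves $\rho$ and exchanges $\rho_1$ with $\rho_2$.

**LEMMA 2.1.** (i) *If $g$ is convex and $0\le g'\le1$ on $[-2,2]$, then $|g_j|\le O(1)j^{-2}$ for $j\ge1$, with an absolute constant.*

(ii) $a_*^2+\sum_{j\ge2}(g_j^*)^2=pq$.

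(iii) $\max[\rho_1,\rho_2]\le\rho<1$.

*Proof.* (i) The $g_j$, $j\ge1$, are sine coefficients of the periodic function $[g(2\cos s)-g(0)]\sin s$, whose derivative has variation $O(1)$.

(ii) This expresses the orthogonality of $g^*$ to

$$(t-x)_+=z_*-qx+\sum_{j\ge2}g_j^*U_j(x).\tag{2.3}$$

(iii) In $L^2(\sigma\otimes\sigma)$ we have

$$D(x,x')\equiv\frac{g^*(x)-g^*(x')}{x-x'}=\sum_{j\ge1}g_j^*\sum_{i=0}^{j-1}U_i(x)U_{j-1-i}(x').$$

Hence $D$ has mean $p$ and variance $pq\rho$. Since $0\le D\le1$, with strict inequalities on a set of positive measure, $\rho<1$. Since $D$ vanishes on a set of measure $\nu^2$, the Cauchy inequality gives $p^2\le(1-\nu^2)(p^2+pq\rho)$, that is, $\rho_1\le\rho$. By symmetry, $\rho_2\le\rho$. □

**THEOREM 2.2.** *For every fixed $p\in(0,1)$, $\vartheta(G(n,p))/\sqrt n\to\kappa(p)$ in probability.*

**THEOREM 2.3.** *For every fixed $p\in(0,1)$, the complexity of spectral methods on $G(n,p)$ satisfies*

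$$\lim_{\epsilon\to0}\frac{N(\epsilon)}{\ln(1/\epsilon)}=\Lambda(p)\equiv\frac1{\ln(1/\rho)}+\frac1{\ln(1/\max[\rho_1,\rho_2])}.$$

*The limit is attained by explicit methods using $O(1)$ eigenvalue decompositions and matrix products per round.*

## 3. The limiting calculus

**3.1. Trees and words.** A *tree* is a finite rooted plane tree in which no node has exactly one child. The one-node tree $e$ has height 0. Let $H$ be the real Hilbert space with the trees as an orthonormal basis, and let $H_k$ be the closed span of the trees of height at most $k$. We write $|\alpha|$ for the number of nodes of $\alpha$, and define the diagonal operator $L$ by $L\alpha=|\alpha|\alpha$.

The space $\mathcal F=\bigoplus_{m\ge0}H^{\otimes m}$ has an orthonormal basis of *words* $\alpha_1\ldots\alpha_m$, including the empty word $\mathbf 1$. Let $\mathcal F(H_k)$ be the analogous space over $H_k$. We split a vector according to word length as $F=F_0\mathbf 1+F_1+F_{\ge2}$. A vector is *finite* if it involves finitely many words. The involution $F\mapsto F^*$ reverses words and reflects their trees.

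For a word $\omega$ of length at least 2, let $[\omega]$ be the tree whose root has the letters of $\omega$ as its subtrees. The linear map

$$\iota(a,F_{\ge2})=ae+[F_{\ge2}]$$

is an isometry onto $H$. Its value lies in $H_{k+1}$ exactly when $F_{\ge2}\in\mathcal F(H_k)$.

Trees act on $\mathcal F$ by

$$\alpha\cdot\mathbf 1=\alpha,\qquad\alpha\cdot(\alpha_1\omega)=\alpha\alpha_1\omega+\langle\alpha^*,\alpha_1\rangle\,\omega.\tag{3.1}$$

After complexification, this is the Fock model of a free semicircular system [16, Section 2.6], and we use its standard properties. The operators (3.1) generate a von Neumann algebra with a faithful normal trace $\tau$. Identifying an operator with its value at $\mathbf 1$ makes $\mathcal F$ the real part of the associated $L^2$ space, with $\tau(F)=F_0$ and $\langle F,F'\rangle=\tau(F^*\cdot F')$. Finite vectors are the polynomials in trees, and $\mathcal F(H_k)$ corresponds to the subalgebra generated by $H_k$.

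In particular, a Lipschitz function $\phi$ maps self-adjoint elements of $\mathcal F(H_k)$ into $\mathcal F(H_k)$. As for symmetric matrices,

$$\|\phi(F)-\phi(F')\|\le\operatorname{Lip}(\phi)\,\|F-F'\|.\tag{3.2}$$

If $h=h^*\in H$ is a unit vector, $u\in H$ is orthogonal to $h$, and $\phi$ is bounded on $[-2,2]$, then (3.1) gives

$$U_j(h)=h^{\otimes j},\qquad\phi(h)\cdot u\cdot\phi(h)=\phi(h)\otimes u\otimes\phi(h).\tag{3.3}$$

Thus $h$ has spectral law $\sigma$ and operator norm $|h|_\infty=2$.

**3.2. From words to matrices.** To each nonempty word we assign a simple graph with a left and a right terminal:

- The graph of $e$ is a single edge.
- The graph of $\alpha_1\ldots\alpha_m$ is the chain of the graphs of its letters, each right terminal being glued to the next left one.
- The graph of $[\omega]$ is that of $\omega$ with one more edge joining the terminals.

The graph of a tree $\alpha$ has $|\alpha|$ edges, one of which, the *root edge*, joins the terminals. It stays connected after deletion of any vertex. So the letters of a word correspond to the blocks of its graph. By induction, a word is determined by its graph with ordered terminals, and no nontrivial automorphism fixes both terminals.

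If the graph of $\omega$ has $v$ vertices, put

$$M[\omega]_{ij}=n^{-(v-1)/2}\sum_f\ \prod_{\text{edges }xy}\xi_{f(x)f(y)},$$

where $f$ runs over the injections of the vertices into $\{1,\ldots,n\}$ which send the terminals to $i,j$. This matrix has zero diagonal. Set $M[\mathbf 1]=I$ and extend linearly to finite vectors. Then $M[F^*]=M[F]^T$ and

$$M[\iota(a,F_{\ge2})]=\Xi\circ\big(aJ/\sqrt n+M[F_{\ge2}]\big).\tag{3.4}$$

Call a random matrix *admissible* if its entries are polynomials in the $\xi_{ij}$ of degree bounded in $n$, and it is equivariant under relabeling of the vertices of $G$. For admissible $B,B'$ we write $B\approx B'$ if $|B-B'|_2=O_P(1)$. This relation is preserved by $B\mapsto\Xi\circ B$, and by multiplication by admissible matrices of spectral norm $O_P(1)$.

We use hypercontractivity in the following form [14, Chapter 10]. For polynomials of bounded degree in i.i.d. variables with a fixed finitely supported law, any two $L^r$ norms, $1\le r<\infty$, are equivalent, uniformly in the number of variables. By the Paley–Zygmund inequality, $B\approx0$ therefore implies $\mathbf E|B|_2^2=O(1)$. All rows have the same expected squared norm, so a high moment and the union bound give

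$$B\approx0\ \Rightarrow\ \max_i\sum_jB_{ij}^2=O_P(n^{-3/4}).\tag{3.5}$$

**LEMMA 3.1.** *For every tree $\alpha$ and word $\omega$, $M[\alpha]M[\omega]\approx M[\alpha\cdot\omega]$.*

*Proof.* Let $\omega=\alpha_1\ldots\alpha_m$ with $m\ge1$, and let the two graphs have $v_1$ and $v_2$ vertices. In the product, the right terminal of $\alpha$ coincides with the left terminal of $\omega$; call this vertex $o$. Call the other two terminals, which may coincide, *outer*.

Group the labelings by their pattern of coincidences. If $S\ni o$ is the set of common vertices, the union of the two graphs has $v=v_1+v_2-|S|$ vertices. Apply (2.2) on every common edge and expand. The product becomes a sum of a bounded number of terms, each a sum over the injective labelings of a simple graph.

Fix a term, and let $S_0$ be the set of its isolated vertices that are not outer. All original edges at such a vertex are common. Hence $S_0$, and its neighbors in either original graph, lie in $S$.

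The labels of $S_0$ contribute a factor of at most $n^{|S_0|}$. Once these are summed out, each monomial in an entry is correlated with only $O(1)$ others. So the root mean square of the Frobenius norm of the term is at most

$$O(1)\,n^{-(v_1+v_2-2)/2}\,n^{|S_0|}\,n^{(v-|S_0|)/2}=O\big(n^{1-|S\setminus S_0|/2}\big).$$

Only the terms with $|S\setminus S_0|\le1$ matter. If $S_0=\emptyset$, then $S=\{o\}$ and the term is $M[\alpha\omega]$.

Suppose $S_0\ne\emptyset$. The graph of $\alpha$ stays connected after deleting $S\setminus S_0$, so all its remaining vertices lie in $S_0$. Its left terminal $s$ is outer, whence $S\setminus S_0=\{s\}$. Thus every edge of $\alpha$ is common and has been replaced by 1.

The graph of $\alpha$ contains $o$ and has no cut vertex, so it lies within the graph of $\alpha_1$. The latter stays connected after deleting $s$, so the two graphs coincide. The right terminal of $\alpha_1$ either is outer or meets an edge of $\alpha_2$, which is not common. It is therefore $s$.

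This situation occurs exactly when $\alpha_1=\alpha^*$, and then for exactly one pattern. The term equals $(1+O(1/n))M[\alpha_2\ldots\alpha_m]$. Since $\mathbf E|M[\omega']|_2^2\le n$ for every word $\omega'$, the lemma follows. □

**LEMMA 3.2.** *There is $C_0=C_0(p)$ such that for every finite $h\in H$, w.h.p.*

$$|M[h]|_\infty\le C_0\|Lh\|.$$

*Proof.* We use the following bound [3, Corollary 3.12 and Remark 3.13]. Let $A$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $s_*$. If the row sums of the variances are at most $s^2$, then

$$\operatorname{Prob}\{|A|_\infty\ge4s+r\}\le n\exp\{-r^2/(O(1)s_*^2)\},\qquad r\ge0.\tag{3.6}$$

Assume first that the trees of $h$ have at most $d$ nodes. Let $\Omega$ be a random set containing each pair $\{i,j\}$ independently with probability $\theta=1/(2d)$, and put

$$\xi'=\xi\,1_\Omega/\theta,\qquad\xi''=\xi\,1_{\Omega^c}/(1-\theta).$$

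Define $A$ in the same way as $M[h]$, but with $\xi'$ on the root edges and $\xi''$ on all other edges. The edges in a monomial are distinct, so $M[h]=\mathbf E_\Omega A$.

By orthogonality of the monomials, the diagonal entries of $AA^T$ and $A^TA$ have means at most

$$\theta^{-1}(1-\theta)^{-d}\|h\|^2\le4d\|h\|^2.$$

The counting in Lemma 3.1 applies to these products as well, because a common edge again carries a constant plus a bounded centered variable. On the diagonal, the terms with $|S\setminus S_0|\le1$ have no edges left and are deterministic. All other terms have entries of $L^2$ norm $O(n^{-1/2})$. By hypercontractivity, the largest deviation of these diagonal entries from their means tends to 0 in $L^1$. Likewise, $\mathbf E\max_{i,j}|A_{ij}|=O(n^{-1/4})$.

Now condition on $\Omega$ and on the $\xi_{ij}$ outside $\Omega$. Each $A_{ij}$ becomes a fixed multiple of $\xi_{ij}$, and it vanishes outside $\Omega$. Its conditional variance is at most $CA_{ij}^2$, and its conditional supremum is at most $C|A_{ij}|$. Applying (3.6) to the symmetric dilations of the two triangular halves of $A$, we get

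$$\mathbf E\big(|A|_\infty-C\sqrt d\,\|h\|\big)_+\to0.$$

By Jensen's inequality, the same holds with $M[h]$ in place of $A$.

For general $h$, let $h^{(i)}$ be its part on the trees with $2^i\le|\alpha|<2^{i+1}$. It remains to note that $\sum_i2^{i/2}\|h^{(i)}\|\le O(1)\|Lh\|$. □

**COROLLARY 3.3.** *For finite $F,F'$ and real $a$,*

$$|M[F]|_\infty=O_P(1),\qquad M[F]M[F']\approx M[F\cdot F'],\qquad\|aJ/\sqrt n+M[F]\|^2=a^2+\|F\|^2+o_P(1).$$

*Proof.* Write $F$ as a polynomial in trees, and let $B$ be the same polynomial in their matrices. By Lemma 3.2, $|B|_\infty$ is bounded by a constant w.h.p. By Lemma 3.1, $BM[F']\approx M[F\cdot F']$, and in particular $B\approx M[F]$. This gives the first two claims. For the third, use $\operatorname{Tr}M[F^*\cdot F]=n\|F\|^2$ and $|\operatorname{Tr}(JM[F])|\le n|M[F]|_\infty$. □

## 4. From the limiting recurrence to certificates

**4.1. The recurrence.** Let $g$ be such that $\sum_{j\ge2}g_j^2<pq$. Define $a>0$ by $a^2=pq-\sum_{j\ge2}g_j^2$, and set

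$$\Phi_g(h)=\frac1{\sqrt{pq}}\,\iota\Big(a,\sum_{j\ge2}g_jh^{\otimes j}\Big),\qquad h\in H,\ \|h\|=1.$$

Put $b_0=a/\sqrt{pq}$, $b_1=0$, and $b_j=g_j/\sqrt{pq}$ for $j\ge2$. Let $\mathbf T$ be the Galton–Watson tree with offspring probabilities $b_j^2$ and mean $\rho_g=\sum_jjb_j^2$. For $g=g^*$ we have $a=a_*$ and $\rho_g=\rho$.

**LEMMA 4.1.** *Let $0<\rho_g<1$.*

(i) *$\Phi_g$ is a $\sqrt{\rho_g}$-contraction of the unit sphere of $H$. The squared coefficient of $\alpha$ in its fixed point is $\operatorname{Prob}\{\mathbf T=\alpha\}$.*

(ii) *The iterates $h_0=e$, $h_{k+1}=\Phi_g(h_k)$ are self-adjoint and satisfy*

$$\|Lh_k\|^2\le\mathbf E|\mathbf T|^2,\qquad\|L(h_{k+1}-h_k)\|^2\le4(k+1)^2\rho_g^{k-1}\Big(\sum_jj^3b_j^2\Big)\mathbf E|\mathbf T|^2.$$

*Proof.* We have $\langle\Phi_g(h),\Phi_g(h')\rangle=\sum_jb_j^2\langle h,h'\rangle^j$, and $1-x^j\le j(1-x)$ on $[-1,1]$. This gives the contraction property. Also, $\Phi_g$ commutes with $*$.

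The coefficient in $h_k$ of a tree of height at most $k$ is the product, over its nodes of depth less than $k$, of $b_j$, where $j$ is the number of children of the node. The squared coefficients therefore form the law of $\mathbf T$ cut at depth $k$. This proves (i) and the first bound in (ii).

The same description shows that $h_k$ and $h_{k+1}$ agree on the trees of height less than $k$. So, if $\zeta_k$ is the number of nodes of $\mathbf T$ at depth $k$,

$$\|L(h_{k+1}-h_k)\|^2\le4\,\mathbf E\big[|\mathbf T|^2\zeta_k\big]=4\rho_g^k\,\mathbf E|\widehat{\mathbf T}|^2.$$

Here $\widehat{\mathbf T}$ is the size-biased tree [12]. It has a path of length $k$ from the root whose first $k$ nodes have offspring law $jb_j^2/\rho_g$. Independent copies of $\mathbf T$ grow from their other children and from the end of the path. By Minkowski's inequality,

$$\mathbf E|\widehat{\mathbf T}|^2\le(k+1)^2\rho_g^{-1}\Big(\sum_jj^3b_j^2\Big)\mathbf E|\mathbf T|^2.\qquad\square$$

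The quantity $\mathbf E|\mathbf T|^2$ is bounded in terms of $\sum_jj^2b_j^2$ and $(1-\rho_g)^{-1}$. Hence we can fix $K=K(p)\ge2$ such that $C_0^2\,\mathbf E|\mathbf T|^2\le K^2$ whenever $g$ is as in Lemma 2.1(i) and $\rho_g\le(1+\rho)/2$.

**4.2. Approaching the fixed point.** Let $\epsilon$ be small. Below, $\widetilde O$ hides constants $C$ and fixed powers of $\ln(1/\epsilon)$.

Let $g$ be the Bernstein polynomial of $g^*$ on $[-K,K]$ of degree $\lceil\epsilon^{-2}\rceil$. On this segment $g$ is convex, $0\le g'\le1$, and $0\le g-g^*\le K\epsilon$. Parseval's identity and Lemma 2.1(i) give

$$|g_0-y_*|+|g_1-p|+|a-a_*|+|\rho_g-\rho|\le C\epsilon,\qquad\sum_jj^3b_j^2\le C\ln(1/\epsilon).$$

Take $k=\lceil\ln(1/\epsilon)/\ln(1/\rho)\rceil$ and $w=h_k$. This vector is finite, and by Lemma 4.1

$$C_0\|Lw\|\le K,\qquad\|L(\Phi_g(w)-w)\|=\widetilde O(\sqrt\epsilon).\tag{4.1}$$

**4.3. Restoring feasibility.** By (3.4), for a finite $Y$ the matrix $M[Y]$ equals $-a/\sqrt n$ on the edges provided that

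$$Y_1=\beta\,\iota(a,Y_{\ge2}).\tag{4.2}$$

The positive element $g(w)$ violates (4.2) by about $\sqrt\epsilon$. We correct it in directions which are almost tangent to the semidefinite cone.

Fix a small $\eta>0$ and a smooth function $\mathbf R\to[0,1]$ equal to 1 to the left of $t+\eta$ and to 0 to the right of $t+2\eta$. Let $\chi$ be a polynomial within $\epsilon$ of this function in $C^3[-K,K]$. Then

$$\sum_j(j+1)|\chi_j|\le C,\qquad(1-\chi)^2\le4g/\eta+\epsilon^2\ \text{ on }[-K,K].\tag{4.3}$$

Put $\lambda=p/(1-\chi_0^2)$. For $u\in H$ orthogonal to $w$, define

$$R(u)=\chi(w)\cdot u\cdot\chi(w)-\chi_0^2u=\sum_{i+j\ge1}\chi_i\chi_j\,w^{\otimes i}\otimes u\otimes w^{\otimes j},\qquad Tu=-\frac{\lambda}{\sqrt{pq}}\,\iota(0,R(u)).$$

The summands are orthogonal, so

$$\|Tu\|=r\|u\|,\qquad r^2=\frac pq\cdot\frac{(\int\chi^2d\sigma)^2-\chi_0^4}{(1-\chi_0^2)^2}.$$

As $\epsilon,\eta\to0$, we have $r^2\to\rho_1\in(0,1)$. Let $\Pi$ be the orthoprojector of $H$ onto $w^\perp$. With $l=\lceil\ln(1/\epsilon)/\ln(1/r^2)\rceil$, set

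$$u_0=\Pi\Phi_g(w),\qquad u_{i+1}=\Pi Tu_i,\qquad u=u_0+\dots+u_{l-1},$$

$$Y=g(w)+\lambda\big(u-\chi(w)\cdot u\cdot\chi(w)\big),\qquad Y'=g_0\mathbf 1+\beta\,\iota(a,Y_{\ge2})+Y_{\ge2}.$$

All these vectors are finite and self-adjoint, and $Y'$ satisfies (4.2).

**LEMMA 4.2.** *There are a positive number $\delta=\widetilde O(\epsilon)$ and a symmetric admissible matrix $B_0\approx M[Y']$ such that $B_0\succeq-\delta I$ w.h.p.*

*Proof.* Extend $L$ to words additively over their letters, so that $L[\omega]=[(1+L)\omega]$. Let $v\perp w$ be finite. Since $Lv=\Pi Lv+\langle v,Lw\rangle w$, applying $L$ to the sum defining $Tv$ gives

$$\|LTv-T\Pi Lv\|\le C\sum_{i,j}(1+i+j)|\chi_i\chi_j|\,\|Lw\|\,\|v\|\le C\|v\|.$$

Also $\|L\Pi h\|\le\|Lh\|+C\|h\|$ for every finite $h\in H$. Therefore

$$\|Lu_{i+1}\|\le r\|Lu_i\|+C\|u_i\|,\qquad\|u_i\|\le r^i\|u_0\|,$$

whence $\|Lu_i\|\le C(i+1)r^i\|Lu_0\|$. As $u_0=\Pi(\Phi_g(w)-w)$, (4.1) yields

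$$\|Lu\|=\widetilde O(\sqrt\epsilon),\qquad\|Lu_l\|=\widetilde O(\epsilon).$$

Next, $Y_1=g_1w+pu$ and $Y_1'=p(\Phi_g(w)+Tu)$. Thus $Y'-Y$ lies in $H$, and $\Pi(Y'-Y)=pu_l$. Since $Tu\perp\Phi_g(w)$,

$$\langle Y'-Y,w\rangle=p-g_1-\tfrac p2\|\Phi_g(w)-w\|^2+p\langle Tu,w-\Phi_g(w)\rangle=\widetilde O(\epsilon).$$

Consequently $\|L(Y'-Y)\|=\widetilde O(\epsilon)$.

Let $W=M[w]$, $V=M[u]$ and $\Psi=I-\chi(W)$, and put

$$B_0=g(W)+\lambda(\Psi V+V\Psi-\Psi V\Psi)+M[Y'-Y].$$

By Corollary 3.3, $B_0\approx M[Y']$. By Lemma 3.2, w.h.p.

$$|W|_\infty\le K,\qquad|V|_\infty=\widetilde O(\sqrt\epsilon),\qquad|M[Y'-Y]|_\infty=\widetilde O(\epsilon).$$

Take $\theta=\eta/(8\lambda)$. For small $\epsilon$ we have $|V|_\infty\le\theta$, and (4.3) gives

$$\lambda(\Psi V+V\Psi-\Psi V\Psi)\succeq-2\lambda\theta\Psi^2-\lambda V^2/\theta\succeq-g(W)-\widetilde O(\epsilon)I.\qquad\square$$

An algorithm can compute $M[Y']$ only up to $\approx$, and the error may create a few large negative eigenvalues. The next lemma allows us to remove them. Let

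$$\varphi(x)=\delta^{-3/2}(-x-\delta)_+^2,\qquad\text{so that }\ x+\varphi^2(x)\ge-2\delta\ \text{ for all }x.$$

**LEMMA 4.3.** *If $B\approx B_0$ is symmetric and $S=\varphi(B)$, then $|S|_2=O_P(1)$ and*

$$|\Xi\circ S^2|_\infty+\max_i(S^2)_{ii}=o_P(1).$$

*Proof.* Given $\theta>0$, choose $A$ such that, for large $n$ and with probability at least $1-\theta$, the numbers $|B|_\infty$, $|B_0|_\infty$ and $|B-B_0|_2$ are at most $A$ and $\varphi(B_0)=0$. On this event $S=\varphi(B)-\varphi(B_0)$, so (3.2) bounds $|S|_2$.

Approximate $\varphi$ in $C^1[-A,A]$ by a polynomial $P$, and put $S_1=P(B)-P(B_0)$. By (3.2) applied to $\varphi-P$, we can choose $P$, independently of $n$, so that $|S^2-S_1^2|_2\le\theta$ on the same event. This difference contributes at most $C\theta$ to the quantity in question.

On the other hand, $S_1\approx0$, so $\max_i(S_1^2)_{ii}=O_P(n^{-3/4})$ by (3.5). Lemma 3.2 with $h=e$ gives $|\Xi|_\infty=O_P(\sqrt n)$. By Schur's inequality for entrywise products with a positive semidefinite matrix,

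$$|\Xi\circ S_1^2|_\infty\le|\Xi|_\infty\max_i(S_1^2)_{ii}=O_P(n^{-1/4}).$$

Since $\theta$ is arbitrary, the lemma follows. □

**4.4. The algorithm.** The polynomials and coefficients below depend only on $p$, $\eta$ and $\epsilon$.

A) Set $W_0=\Xi/\sqrt n$, and for $i=0,\ldots,k$ compute

$$W_{i+1}=(pq)^{-1/2}\,\Xi\circ\big[aJ/\sqrt n+g(W_i)-g_1W_i\big].$$

B) Let $\mathcal R(V)=\chi(W_k)V\chi(W_k)-\chi_0^2V$. Compute $V_0,\ldots,V_{l-1}$ by

$$V_0=W_{k+1}-\langle h_{k+1},w\rangle W_k,\qquad V_{i+1}=-\lambda(pq)^{-1/2}\,\Xi\circ\mathcal R(V_i)-\langle Tu_i,w\rangle W_k.$$

C) Set

$$D=g(W_k)-g_0I-g_1W_k-\lambda\mathcal R(V_0+\dots+V_{l-1}),\qquad B=g_0I+D+\beta\,\Xi\circ[aJ/\sqrt n+D].$$

D) With $S=\varphi(B)$, form $B+S^2+\beta\,\Xi\circ S^2$. Overwrite its diagonal entries with $g_0+3\delta$, divide by $a$, and call the result $Z$.

**PROPOSITION 4.4.** *The algorithm is a spectral method with at most $k+l+3$ rounds. W.h.p., $Z$ is an upper certificate for $\bar G$ of value at most $(1/\kappa+\widetilde O(\epsilon))\sqrt n$.*

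*Proof.* By (3.3), (3.4) and Corollary 3.3, induction gives

$$W_i\approx M[h_i],\qquad V_i\approx M[u_i],\qquad D\approx M[Y_{\ge2}],\qquad B\approx M[Y']\approx B_0.$$

Since $\beta\xi_{ij}=-1$ on the edges of $G$, we have $Z_{ij}=-n^{-1/2}$ there exactly.

Further, $B+S^2\succeq-2\delta I$. By (3.5) and Lemma 4.3, the matrix formed in D) is $\succeq-(2\delta+o_P(1))I$, and its diagonal entries are uniformly $g_0+o_P(1)$. Thus $Z\succeq0$ w.h.p. Its diagonal entries equal $(g_0+3\delta)/a=1/\kappa+\widetilde O(\epsilon)$.

It remains to express the steps through (a)–(d). The products $AA'+A'A$ and $AA'A$ are obtained from linear combinations and repeated squarings. Every matrix to which we apply a polynomial has spectral norm $O_P(1)$. By the proof of Corollary 3.3, all but $O_P(1)$ of its eigenvalues lie in a fixed segment. Applying the polynomial is therefore (b) followed by (c). Step D) is of type (a) and (c), since $|S|_2=O_P(1)$; we count its entrywise product as a round all the same. □

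*Proof of Theorem 2.2 and of the upper bound in Theorem 2.3.* Run the algorithm for $G$ and for $\bar G$ in parallel. By (2.1), the first run gives a lower certificate for $G$ of value at least $(\kappa-\widetilde O(\epsilon))\sqrt n$. The second gives an upper certificate for $G$ of value at most $(\kappa+\widetilde O(\epsilon))\sqrt n$. As $\epsilon$ is arbitrarily small, Theorem 2.2 follows.

Powers of $\ln(1/\epsilon)$ in the accuracy do not affect the leading term of the number of rounds. Letting $\epsilon\to0$ and then $\eta\to0$, we obtain $\limsup N(\epsilon)/\ln(1/\epsilon)\le\Lambda(p)$. □

## 5. The lower complexity bound

We say that a random matrix $B$ has *symbol* $(a,F)\in\mathbf R\oplus\mathcal F$ if

$$\|B-aJ/\sqrt n-M[F']\|\le\|F-F'\|+o_P(1)\quad\text{for every finite }F'.$$

By Corollary 3.3, the symbol is unique, and $n^{-1}\operatorname{Tr}(B^TB')$ converges in probability to the inner product of the symbols of $B$ and $B'$.

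**LEMMA 5.1.** *Every matrix $B$ built by a spectral method in $N$ rounds has a symbol $(a,F)$ with $F=F^*\in\mathcal F(H_N)$. If $B$ is w.h.p. a lower certificate, then*

$$F\succeq0,\qquad F_0=1,\qquad F_1=\beta\,\iota(a,F_{\ge2}),$$

*and the value of $B$ is $(a+o_P(1))\sqrt n$.*

*Proof.* The initial matrices and operations (a), (c) are immediate. Operations (b) and (d) are Lipschitz in $\|\cdot\|$, so it suffices to examine them for $B=aJ/\sqrt n+M[F]$ with finite $F$.

Consider (b). If $a=0$, approximate $\phi$ by polynomials, uniformly on a segment which contains the spectrum of $F$ and, with probability close to 1, that of $M[F]$. Corollary 3.3 shows that $\phi(B)$ has symbol $(0,\phi(F))$.

For general $a$, let $A=(I-J/n)M[F](I-J/n)$. Then $\|A-M[F]\|=o_P(1)$, and

$$\phi(aJ/\sqrt n+A)=\phi(A)+\frac{\phi(a\sqrt n)-\phi(0)}{\sqrt n}\cdot\frac J{\sqrt n}.$$

The last coefficient converges. So the second component of the symbol is again $\phi(F)$, and (b) preserves each $\mathcal F(H_k)$.

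For (d), write $F_1=\iota(a',F')$. By (2.2) and (3.4), the matrix $\Xi\circ B$ has symbol

$$\big(a',\ \iota(a,F_{\ge2})+\gamma F_1+F'\big).\tag{5.1}$$

Hence a round raises heights by at most 1.

Finally, let $B$ be a lower certificate. Taking $\phi(x)=(-x)_+$ shows that $F\succeq0$. Inner products with $I$ and $J/\sqrt n$ give $F_0$ and the value. Since $B$ vanishes on the edges, $\Xi\circ B$ is $\beta$ times the off-diagonal part of $B$, so its symbol is $\beta(a,F_1+F_{\ge2})$. Comparison with (5.1) gives $(a',F')=\beta(a,F_{\ge2})$. □

**PROPOSITION 5.2.** *For every $r\in(0,\sqrt{\rho_1})$ there is $C'=C'(p,r)$ with the following property. Let $\epsilon$ be small, and let $a\in\mathbf R$ and $Y=Y^*\in\mathcal F$ satisfy*

$$Y\succeq0,\qquad Y_1=\beta\,\iota(a,Y_{\ge2})\in H_N,\qquad a\ge(1-\epsilon)\kappa Y_0>0.$$

*Then*

$$N\ge\Big[\frac1{\ln(1/\rho)}+\frac1{\ln(1/r^2)}\Big]\ln(1/\epsilon)-C'.$$

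*Proof.* Rescale $(a,Y)$ so that $\|Y_1\|=p$. Put $y=Y_0$ and $w=Y_1/p$. Then

$$w=(pq)^{-1/2}\iota(a,Y_{\ge2}),\qquad a^2+\|Y_{\ge2}\|^2=pq.\tag{5.2}$$

Let $\delta_i$ be the distance from $w$ to $H_i$. This sequence is nonincreasing, and $\delta_N=0$.

*Step 1: $w$ is close to the fixed point.* Let $f=\sum_{j\ge2}g_j^*w^{\otimes j}$ and $Z=(t-w)_+$. By (2.3) and (3.3), $Z=z_*\mathbf 1-qw+f$. Using (5.2) and Lemma 2.1(ii), we get

$$\langle Y,Z\rangle=yz_*-pq+\langle Y_{\ge2},f\rangle,\qquad\|Y_{\ge2}-f\|^2=2pq-a^2-y_*z_*-2\langle Y_{\ge2},f\rangle.$$

Since $z_*=\kappa^2y_*$, these combine into the identity

$$2\langle Y,Z\rangle+\|Y_{\ge2}-f\|^2+\kappa^2(y-y_*)^2=\kappa^2y^2-a^2.\tag{5.3}$$

All three terms on the left are nonnegative, because $Y,Z\succeq0$. The right-hand side is at most $C\epsilon$, because $(1-\epsilon)\kappa y\le a\le\sqrt{pq}$. In particular $a\le\kappa y$ and $|a-a_*|\le C\sqrt\epsilon$. Hence

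$$\langle Y,Z\rangle\le C\epsilon,\qquad\|w-\Phi_{g^*}(w)\|\le C\sqrt\epsilon.\tag{5.4}$$

By Lemma 4.1(i), $w$ is within $C\sqrt\epsilon$ of the fixed point of $\Phi_{g^*}$. For the corresponding tree $\mathbf T$, this gives

$$\Big|\delta_i-\sqrt{\operatorname{Prob}\{\zeta_{i+1}>0\}}\Big|\le C\sqrt\epsilon.$$

The offspring law has finite variance, so $\mathbf E\zeta_i=\rho^i$ and $\mathbf E\zeta_i^2\le C\rho^i$. Thus $\rho^i/C\le\operatorname{Prob}\{\zeta_i>0\}\le\rho^i$. It follows that there is an index $k$ with

$$k\ge\frac{\ln(1/\epsilon)}{\ln(1/\rho)}-C,\qquad\sqrt\epsilon\le\delta_k\le C\sqrt\epsilon.\tag{5.5}$$

In particular, $k<N$.

*Step 2: positivity limits the further decay of $\delta_i$.* Fix a small $\eta>0$ and an index $i\ge k$. Write $w=w'+v$, where $w'$ is the projection of $w$ onto $H_i$. Then $\|v\|=\delta_i$ and $|v|_\infty=2\delta_i$.

Let $P$ be the spectral projection of $w'$ for $(-\infty,t-2\eta]$, and let $Q$ be that of $w$ for $(-\infty,t-\eta]$. The spectral sets of $P$ and $1-Q$ lie in half-lines at distance $\eta$, so the $\sin\Theta$ theorem [5] gives $|(1-Q)P|_\infty\le|v|_\infty/\eta$. Therefore

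$$P\preceq2QPQ+2(1-Q)P(1-Q)\preceq\frac2\eta Z+\frac{8\delta_i^2}{\eta^2}\mathbf 1.$$

By (5.4) and (5.5), $\langle Y,P\rangle\le C\epsilon$. Since $Y\succeq0$ and $P\cdot v\cdot P\preceq2\delta_iP$,

$$\langle Y,P\cdot v\cdot P\rangle\le C\epsilon\delta_i.\tag{5.6}$$

Now put $\mu=\tau(P)=\|P\|^2$. By (3.3),

$$P\cdot v\cdot P=P\otimes v\otimes P=\mu^2v+R,\qquad\|R\|=\mu\sqrt{1-\mu^2}\,\delta_i.$$

The vector $R$ involves only words of length at least 2, and it is orthogonal to $\mathcal F(H_i)$. By (5.2), the distance from $Y_{\ge2}$ to $\mathcal F(H_i)$ is $\sqrt{pq}\,\delta_{i+1}$. Hence

$$\langle Y,P\cdot v\cdot P\rangle\ge p\mu^2\delta_i^2-\sqrt{pq}\,\mu\sqrt{1-\mu^2}\,\delta_i\delta_{i+1}.$$

The element $w'$ is semicircular with variance $1-\delta_i^2$, so $\mu\to\nu$ as $\eta,\epsilon\to0$, uniformly in $i\ge k$. Choose $\eta$ so small that $\sqrt{p/q}\,\mu/\sqrt{1-\mu^2}\ge r$ for all small $\epsilon$. Comparison with (5.6) then gives

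$$\delta_{i+1}\ge r\delta_i-C\epsilon,\qquad i\ge k,$$

which is also trivially true when $\delta_i=0$. Iterating,

$$0=\delta_N\ge r^{N-k}\sqrt\epsilon-\frac{C\epsilon}{1-r}.$$

Thus $r^{2(N-k)}\le C\epsilon$. Together with (5.5), this proves the proposition. □

*Proof of the lower bound in Theorem 2.3.* Consider an $\epsilon$-accurate method with $N$ rounds. By Theorem 2.2 and Lemma 5.1, the symbol of its lower certificate satisfies the premise of Proposition 5.2. Letting $\epsilon\to0$ and then $r^2\to\rho_1$, we get

$$\liminf_{\epsilon\to0}\frac{N(\epsilon)}{\ln(1/\epsilon)}\ge\frac1{\ln(1/\rho)}+\frac1{\ln(1/\rho_1)}.$$

The value of the upper certificate, divided by $\sqrt n$, converges in probability to a number in $[\kappa,(1+\epsilon)\kappa]$. By (2.1), operations (a) and (c) turn this certificate into a lower certificate for $\bar G$ of value at least $((1-\epsilon)/\kappa-o_P(1))\sqrt n$. The same argument for $\bar G$ gives the bound with $\rho_2$ in place of $\rho_1$. □

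**REMARK 5.3.** *The same lower bound holds for the number of eigenvalue decompositions* (b), *even if the number of rounds is unrestricted.* Indeed, consider the symbols for which both $F_1$ and $\iota(a,F_{\ge2})$ lie in $H_k$. The initial matrices have this property with $k=0$. By (5.1), it is preserved by (a), (c) and (d), while (b) raises $k$ by at most 1.

## 6. Numerical illustration

With $t=2\cos\theta$, the constants take the form

$$p=\frac8{3\pi}\int_0^\theta\sin^4s\,ds,\qquad1-\nu=\frac{\theta-\sin\theta\cos\theta}\pi,\qquad y_*=\frac{4\sin^3\theta}{3\pi}-t(1-\nu),\qquad\kappa=\sqrt{1+t/y_*}.$$

For $p=1/2$ we have $t=0$, $\kappa=1$ and $\rho_1=\rho_2=1/3$. For $j\ge2$, the coefficient $g_j^*$ vanishes when $j$ is odd and has modulus $4/[\pi(j-1)(j+3)]$ when $j$ is even. Summation gives $\rho=16/\pi^2-1\approx0.621$, and hence the value of $\Lambda(1/2)$ stated in the introduction.

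As $p\to0$ we have $t\to2$ and $y_*\sim p/2$. So $\kappa(p)\sqrt{p/q}$ tends to 2 as $p\to0$, and by symmetry to $1/2$ as $p\to1$. Thus neither of Juhász's constants can be improved uniformly in $p$.

For $p=1/4$ we get $\kappa\approx2.13$, whereas $\sqrt{q/p}\approx1.73$. The table compares the limits with the localizers reported in [13, Table 6.2].

| $n$ | edge density | reported $\vartheta/\sqrt n$ | limit $\kappa$ |
|---|---|---|---|
| 50 | 0.50 | 1.06–1.20 | 1 |
| 100 | 0.50 | 1.01–1.11 | 1 |
| 500 | 0.50 | 0.99–1.04 | 1 |
| 200 | 0.25 | 1.94–2.01 | 2.13 |
| 300 | 0.25 | 1.97–2.03 | 2.13 |
| 400 | 0.25 | 1.97–2.02 | 2.13 |

At density $1/4$ the reported values are well above $\sqrt3$ and still below the limit. Our proofs give no error estimate at these sizes.

## REFERENCES

[1] Ahn, K., Medarametla, D., Potechin, A., "Graph matrices: norm bounds and applications" – arXiv:1604.03423.

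[2] Bandeira, A., Lucca, K., Nizić-Nikolac, P., van Handel, R., "Matrix chaos inequalities and chaos of combinatorial type" – *Proceedings of STOC* (2025).

[3] Bandeira, A., van Handel, R., "Sharp nonasymptotic bounds on the norm of random matrices with independent entries" – *Annals of Probability* **v.** 44 (2016), 2479-2506.

[4] Celentano, M., Montanari, A., Wu, Y., "The estimation error of general first order methods" – *Proceedings of COLT* (2020).

[5] Davis, C., Kahan, W., "The rotation of eigenvectors by a perturbation. III" – *SIAM Journal on Numerical Analysis* **v.** 7 (1970), 1-46.

[6] Feige, U., Grinberg, V., "Upper bounds on the theta function of random graphs" – preprint, 2025.

[7] Jones, C., Pesenti, L., "Fourier analysis of iterative algorithms" – *Proceedings of ICALP* (2025).

[8] Juhász, F., "The asymptotic behaviour of Lovász' $\vartheta$ function for random graphs" – *Combinatorica* **v.** 2 (1982), 153-155.

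[9] Karmarkar, I., O'Carroll, L., Sidford, A., "Solving matrix games with near-optimal matvec complexity" – arXiv:2601.02347.

[10] Kornowski, G., Shamir, O., "The oracle complexity of simplex-based matrix games" – arXiv:2412.06990.

[11] Lovász, L., "On the Shannon capacity of a graph" – *IEEE Transactions on Information Theory* **v.** 25 (1979), 1-7.

[12] Lyons, R., Pemantle, R., Peres, Y., "Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes" – *Annals of Probability* **v.** 23 (1995), 1125-1138.

[13] Nemirovski, A., "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems" – *SIAM Journal on Optimization* **v.** 15 (2004), 229-251.

[14] O'Donnell, R., *Analysis of Boolean Functions* – Cambridge University Press, 2014.

[15] Potechin, A., Xu, J., "Sharp Lovász-theta bounds on random graphs" – preprint, 2026 (cited from memory; details not verified).

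[16] Voiculescu, D., Dykema, K., Nica, A., *Free Random Variables* – CRM Monograph Series 1, American Mathematical Society, 1992.
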